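# Prescribing the Spectrum of a Density on the Rotation Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean integrated squared error of a kernel density estimator on $\mathrm{SO}(3)$ with a zonal kernel depends on the density only through its spectrum, i.e., the norms of its harmonic components. We ask which sequences are spectra. We show that every nonnegative, nonincreasing sequence of sufficiently small energy is exactly the spectrum of a continuous, positive density. Monotonicity may be dropped if the energy of degree $\ell$ is weighted by $\log\log\log\ell$. Whether both can be dispensed with on $\mathrm{SO}(3)$ remains open. They can on every compact, connected, semisimple Lie group without a factor of rank one, in particular on $\mathrm{SO}(n)$, $n\ge5$. This is the theorem of de Leeuw, Kahane and Katznelson with equality in place of domination, a statement that is false on the circle. As applications we characterize the kernels that are optimal for some density, on $\mathrm{SO}(3)$ among those with nonincreasing coefficients, and we show that the known error bound for densities of bandwidth $L$ is attained precisely from a sample size of order $L^6$ on.

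## 1 Introduction

Kernel density estimation on the rotation group is the standard way to pass from individual crystal orientations to an orientation density function. Given a random sample $X_1,\dots,X_N$ from a density $f\in L^2(\mathrm{SO}(3))$ and a zonal kernel $\psi$, the estimator is $f^*_\psi(x)=N^{-1}\sum_n\psi(X_n^{-1}x)$. Hielscher [6] showed that its mean integrated squared error (MISE) depends on $f$ only through the numbers

$$a_\ell(f)=(2\ell+1)^{-2}\|f_\ell\|^2,\qquad \ell\ge1,$$

where $f_\ell$ is the harmonic component of degree $\ell$. We call this sequence the *spectrum* of $f$. In [6] it is denoted by $\hat f_\ell^2$.

The optimal kernel in [6] is a function of the spectrum, and the error bounds result from maximizing over each $a_\ell$ separately, subject to $0\le a_\ell<1$ and a bandwidth or decay condition. This treats the spectrum as if it could be prescribed freely, although $f$ has to be nonnegative. In this paper we ask to what extent it can. Some smallness assumption is unavoidable, cf. Theorem 10. The natural one is on the *energy* $\sum_\ell(2\ell+1)^2a_\ell=\|f-1\|^2$.

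On the circle small energy is not enough. By Sidon's theorem a nonnegative function with lacunary frequencies has summable Fourier coefficients [17, Ch. VI]. The celebrated theorem of de Leeuw, Kahane and Katznelson [3], and its extension by Nazarov [8], therefore only provide a bounded function whose coefficients *dominate* a given square summable sequence. Exact norms on compact groups are known in two other senses. Random Fourier series preserve the spectrum and lie in $L^p$ for $p<\infty$, see Figà-Talamanca and Rider [4]. They are continuous under the entropy condition of Marcus and Pisier [7], which on $\mathrm{SO}(3)$ holds if the energy weighted by $(\log\ell)^{1+\varepsilon}$ is finite. Secondly, for a single degree, functions with comparable $L^2$ and $L^\infty$ norms were found by Ryll and Wojtaszczyk [10], see also [1, 5, 11]. We are not aware of a result that prescribes all norms exactly, keeps the function bounded, and assumes square summability only.

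Our findings are as follows. In Theorem 8 we construct a real, continuous function $h$ on $\mathrm{SO}(3)$ with mean zero, a given spectrum $a$, and

$$\|h\|_\infty^2\le C\sum_{\ell\ge1}(2\ell+1)^2\,w(\ell)\,a_\ell ,$$

whenever the sum is finite. Here $w=1$ if $a$ is nonincreasing, and $w(\ell)=\log\log\log(\ell+100)$ in general. If the right hand side is at most one, then $1+h$ is a density. We do not know whether the triple logarithm is necessary.

The rotation group is a borderline case, because the sum of the reciprocal dimensions $1/(2\ell+1)$ barely diverges. In Theorem 5 we prove the inequality without weight or monotonicity for all compact, connected, semisimple Lie groups without a factor of rank one. There even the sum of the moduli of the harmonic components of $h$ can be kept bounded, and this property characterizes these groups among the compact, connected Lie groups.

We then return to density estimation. An optimal kernel is necessarily continuous and positive definite, with all nontrivial coefficients less than one. Theorem 9 shows that these conditions are also sufficient for a kernel to be optimal for some density at every large sample size. This holds on the groups just mentioned, and on $\mathrm{SO}(3)$ for kernels with nonincreasing coefficients. In Theorem 10 we show that the bound of [6, Theorem 7] for bandwidth $L$, with the superfluous term $\ell=0$ removed, is attained if and only if $N\ge N_0(L)$, where

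$$\pi^{-4}(L+1)^6\le N_0(L)\le C(L+1)^6 .$$

Our building blocks are sums of peak functions over separated sets, as used for a single degree in [10, 11]. The new step is to pack these functions for all degrees simultaneously. On $\mathrm{SO}(3)$ there is not enough room for this, and several degrees have to share one peak. We make them cancel by combining Spencer's discrepancy theorem [13] with Rudin–Shapiro polynomials [9] on the cubes of Szemerédi's cube lemma [14].

## 2 Harmonic Analysis on Compact Groups

Let $G$ be a compact, connected Lie group with Haar probability measure $\mathrm dx$. By $c,C$ we denote positive constants that depend on $G$ only and may change from line to line. For the representation theory we refer to [15].

### 2.1 Spectra and Zonal Kernels

For an irreducible unitary representation $\pi$ let $d_\pi$ be its dimension, $\chi_\pi$ its character, and $\mathrm{Harm}_\pi$ the span of its matrix elements. We write $f_\pi$ for the orthogonal projection of $f\in L^2(G)$ onto $\mathrm{Harm}_\pi$. From now on $\pi$ runs through the classes of *nontrivial* irreducible representations. The spectrum of $f$ is the family

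$$a_\pi(f)=d_\pi^{-2}\|f_\pi\|^2 .$$

We call a family $a$ *admissible* if $a_\pi=a_{\bar\pi}\ge0$ for all $\pi$. The spectrum of a real function is admissible, and on $\mathrm{SO}(3)$ every nonnegative sequence is. We put

$$E(a)=\sum_\pi d_\pi^2\,a_\pi,\qquad T(a)=\sum_\pi (d_\pi a_\pi)^{1/2}.$$

A *kernel* is a real function $\psi=1+\sum_\pi d_\pi\hat\psi(\pi)\chi_\pi\in L^2(G)$. The following facts are known. For $\mathrm{SO}(3)$ see [6, Lemma 1, Theorem 6], and for the Euclidean model of (1) see [16].

**Lemma 1.** *Let $f\in L^2(G)$ be a density with spectrum $a$. Then $a_\pi<1$ for all $\pi$, and the MISE for sample size $N$ is minimized by a unique kernel, given by*

$$\hat\psi(\pi)=\frac{Na_\pi}{1+(N-1)a_\pi},\qquad \mathrm{MISE}(f^*_\psi)=\sum_\pi d_\pi^2\,\frac{a_\pi(1-a_\pi)}{1+(N-1)a_\pi}.\tag{1}$$

*Moreover, $1+\sum_\pi d_\pi a_\pi\chi_\pi\ge0$.*

*Proof.* We have $a_\pi=d_\pi^{-1}\|\int f(x)\pi(x)\,\mathrm dx\|_{\mathrm{HS}}^2$. Since $\ker\pi$ is a null set, the integral is a nontrivial average of unitary matrices, and $a_\pi<1$. The decomposition into bias and variance, together with $(f*\psi)_\pi=\hat\psi(\pi)f_\pi$, gives

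$$\mathrm{MISE}(f^*_\psi)=\sum_\pi d_\pi^2\Big(a_\pi|1-\hat\psi(\pi)|^2+N^{-1}(1-a_\pi)|\hat\psi(\pi)|^2\Big).$$

Termwise minimization yields (1), which defines a kernel since $0\le\hat\psi(\pi)\le\min\{1,Na_\pi\}$. Finally, by Schur's lemma,

$$1+\sum_\pi d_\pi a_\pi\chi_\pi(x)=\iint f(y)f(yzxz^{-1})\,\mathrm dy\,\mathrm dz\ge0. \qquad\square$$

On $\mathrm{SO}(3)$ the last function describes the distribution of the rotational angle of $X_1^{-1}X_2$. Prescribing the spectrum is thus the same as prescribing the distribution of the misorientation angle between two independent crystals.

### 2.2 Highest Weight Functions

For the rest of this section let $G$ be semisimple of rank $r$. In our constructions we may assume that $G$ is simply connected. Indeed, we may extend $a$ by zeros to the representations of the universal cover, and a function on the cover with this spectrum descends to $G$.

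The representations are then indexed by their highest weights $\nu\in\mathbb N_0^r$. Let $\pi_1,\dots,\pi_r$ be the fundamental representations, $v_i$ a unit highest weight vector of $\pi_i$, and

$$\varphi_i(x)=\langle\pi_i(x)v_i,v_i\rangle,\qquad \varphi^\nu=\varphi_1^{\nu_1}\cdots\varphi_r^{\nu_r}.$$

The tensor $\bigotimes_i v_i^{\otimes\nu_i}$ generates the irreducible representation of highest weight $\nu$. Hence,

$$\varphi^\nu\in\mathrm{Harm}_\nu,\qquad \|\varphi^\nu\|^2=1/d_\nu,\qquad \varphi^\nu(xt)=t^\nu\varphi^\nu(x),\tag{2}$$

where $t\mapsto t^\nu$ is the character $\nu$ of the maximal torus.

We divide the weights into dyadic blocks. Let $\mathcal D$ be the set of all $n\in\mathbb N_0^r\setminus\{0\}$ for which every $n_i+1$ is a power of two, and let

$$|n|=\max_i n_i,\qquad B_n=\{\nu\mid n_i\le\nu_i\le2n_i,\ i=1,\dots,r\}.$$

The blocks $B_n$ partition $\mathbb N_0^r\setminus\{0\}$, and $\sum_{n\in\mathcal D}|n|^{-\varepsilon}<\infty$ for every $\varepsilon>0$. Weyl's dimension formula

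$$d_\nu=\prod_{\alpha>0}\frac{\langle\nu+\rho,\alpha^\vee\rangle}{\langle\rho,\alpha^\vee\rangle}\tag{3}$$

shows that $|n|+1\le d_n\le d_\nu\le Cd_n$ for $\nu\in B_n$. In particular, $\sum_{n\in\mathcal D}1/d_n<\infty$.

### 2.3 Packing Highest Weight Functions

The function $\varphi^n$ is concentrated on a set of measure about $1/d_n$. The next lemma states that translates of these functions can be placed with bounded overlap as long as their total measure is finite.

**Lemma 2.** *Let $M_n\in\mathbb N_0$, $n\in\mathcal D$, satisfy $A=\sum_nM_n/d_n<\infty$. Then there are points $u_{n,k}\in G$, $k=1,\dots,M_n$, such that*

$$\sum_{n\in\mathcal D}\sum_{k=1}^{M_n}\big|\varphi^n(u_{n,k}^{-1}x)\big|\le C(1+A),\qquad x\in G.$$

*Proof.* Let $p_i(x)$ be the orthogonal projection onto the line through $\pi_i(x)v_i$. We define a left invariant pseudometric by

$$\delta_n(x,u)^2=\sum_{i=1}^r n_i\big(1-|\varphi_i(u^{-1}x)|^2\big)=\frac12\sum_{i=1}^rn_i\|p_i(x)-p_i(u)\|_{\mathrm{HS}}^2 .$$

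It is induced by a map into a Euclidean space whose dimension $q$ does not depend on $n$, and

$$1-\delta_n(x,u)^2\le|\varphi^n(u^{-1}x)|^2\le e^{-\delta_n(x,u)^2}.\tag{4}$$

By the left inequality and (2), a ball of radius $\frac12$ has measure at most $4/(3d_n)$.

We split $\mathcal D$ into $r$ classes according to the first index $i$ with $n_i=|n|$. It suffices to treat one class. The function $\tau(x)=|\varphi_i(x)|^2=\operatorname{Tr}(p_i(x)p_i(e))$ satisfies

$$|\tau(x)-\tau(u)|\le\sqrt{2/|n|}\;\delta_n(x,u).\tag{5}$$

Since $\tau$ is smooth and not constant, it can be used as a local coordinate near some point. Hence, there is an interval $I$ such that $\tau^{-1}(J)$ has measure at least $c|J|$ for every subinterval $J\subset I$.

With $Z=\sum_{n\in\mathcal D}|n|^{-1/4}$ we choose disjoint intervals $I_n\subset I$ of length

$$|I_n|=\frac{|I|}2\left(\frac{M_n}{(1+A)d_n}+\frac{|n|^{-1/4}}Z\right).$$

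Let $J_n$ be the middle third of $I_n$, and let $U_n$ be a maximal subset of $\tau^{-1}(J_n)$ with mutual $\delta_n$-distances greater than $\frac12$. The balls of radius $\frac12$ about $U_n$ cover $\tau^{-1}(J_n)$, so that

$$\#U_n\ge c\,d_n|J_n|\ge c\,M_n/(1+A).$$

We can therefore choose $u_{n,1},\dots,u_{n,M_n}\in U_n$ such that no point is used more than $C(1+A)$ times.

Comparing Euclidean volumes, we see that a ball of radius $R$ contains at most $(1+4R)^q$ points of $U_n$. Thus $\sum_{u\in U_n}e^{-\delta_n(x,u)^2/4}\le C$, and (4) yields

$$\sum_{k=1}^{M_n}\big|\varphi^n(u_{n,k}^{-1}x)\big|\le C(1+A)\,e^{-\delta_n(x,U_n)^2/4}.$$

If $\tau(x)\notin I_n$, then (5) gives $\delta_n(x,U_n)\ge\sqrt{|n|/2}\,|I_n|/3\ge c|n|^{1/4}$. Since $\tau(x)$ lies in at most one $I_n$ and $\sum_ne^{-c|n|^{1/2}}<\infty$, summation over $n$ completes the proof. $\square$

Several weights may share one point $u_{n,k}$. Given numbers $c_\nu\ge0$, we call a set $\Gamma\subset B_n$ *$K$-flat* if there are signs $\varepsilon_\nu=\pm1$ with

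$$\Big|\sum_{\nu\in\Gamma}\varepsilon_\nu c_\nu\zeta^\nu\Big|\le K\qquad\text{whenever }|\zeta_1|=\dots=|\zeta_r|=1 .$$

The following lemma reduces our problem to covering the weights with small $c_\nu$ by few flat sets. The factors $\gamma_n$ only serve to obtain continuity.

**Lemma 3.** *Let $a$ be admissible, let $K\ge1$, and let $\gamma_n\ge1$ tend to infinity with $|n|$. For $\nu\in B_n$ put*

$$b_\nu=\gamma_n^2a_\nu,\qquad c_\nu=d_\nu^{3/2}b_\nu^{1/2}.$$

*Suppose that for every $n$ the set $\{\nu\in B_n\mid 0<c_\nu<1\}$ is covered by $g_n$ disjoint $K$-flat subsets of $B_n$, and that*

$$Q=1+E(b)+\sum_{n\in\mathcal D}g_n/d_n<\infty .$$

*Then there is a real, continuous function $h$ with mean zero, spectrum $a$, and $\|h\|_\infty\le CKQ$. If each of the subsets $\Gamma$ even satisfies $\sum_{\nu\in\Gamma}c_\nu\le K$, then $\sum_\nu|h_\nu(x)|\le CKQ$ for all $x$.*

*Proof.* Let $R_n$ be the set of those $\nu\in B_n$ with $c_\nu>0$ that lie in none of the flat sets. They satisfy $c_\nu\ge1$. We put

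$$M_n=g_n+\sum_{\nu\in R_n}\lceil c_\nu^2\rceil .$$

Since $\lceil c_\nu^2\rceil/d_n\le Cc_\nu^2/d_\nu=Cd_\nu^2b_\nu$, we have $\sum_nM_n/d_n\le CQ$. Of the $M_n$ points provided by Lemma 2 we assign one to each flat set and $\lceil c_\nu^2\rceil$ to each $\nu\in R_n$.

For a flat set $\Gamma$ with point $u$ we define $F_\nu(x)=\varepsilon_\nu c_\nu\varphi^\nu(u^{-1}x)$, $\nu\in\Gamma$. By the maximum principle the polynomial $\sum_{\nu\in\Gamma}\varepsilon_\nu c_\nu\zeta^{\nu-n}$ is bounded by $K$ on the closed unit polydisc. Since $|\varphi_i|\le1$, we obtain

$$\Big|\sum_{\nu\in\Gamma}F_\nu(x)\Big|\le K|\varphi^n(u^{-1}x)| .$$

Under the additional hypothesis the same bound holds for $\sum_{\nu\in\Gamma}|F_\nu(x)|$.

For $\nu\in R_n$ with points $u_1,\dots,u_m$, the mean of $\|\sum_k\pm\varphi^\nu(u_k^{-1}\cdot)\|^2$ over all signs is $m/d_\nu\ge c_\nu^2/d_\nu$. Hence, for some signs and some $\theta\in(0,1]$, the function $F_\nu=\theta\sum_k\pm\varphi^\nu(u_k^{-1}\cdot)$ has squared norm $c_\nu^2/d_\nu$. It satisfies $|F_\nu(x)|\le\sum_k|\varphi^n(u_k^{-1}x)|$. For $c_\nu=0$ we put $F_\nu=0$.

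In all cases $F_\nu\in\mathrm{Harm}_\nu$ and $\|F_\nu\|^2=d_\nu^2b_\nu$. By Lemma 2,

$$\sum_n\Big|\sum_{\nu\in B_n}F_\nu(x)\Big|\le CKQ .$$

As $\gamma_n\to\infty$, the series $F=\sum_n\gamma_n^{-1}\sum_{\nu\in B_n}F_\nu$ converges uniformly. Its sum has mean zero and spectrum $a$, and is bounded by $CKQ$.

Finally, let $h=\sqrt2\operatorname{Re}F$, and let $\nu^*$ be the highest weight of the representation conjugate to $\nu$. Then $\sqrt2\,h_\nu$ is the sum of the $\nu$-component of $F$ and the complex conjugate of its $\nu^*$-component. By (2), right translations by the torus act on these two functions through the distinct characters $\nu$ and $-\nu^*$. They are therefore orthogonal, and $a_\nu(h)=\frac12(a_\nu+a_{\nu^*})=a_\nu$. The last claim follows from $\sum_\nu|h_\nu|\le\sqrt2\sum_\nu|F_\nu|$. $\square$

To choose the factors we use the elementary fact that for summable $\beta_n\ge0$ there are $\gamma_n\ge1$ tending to infinity with $\sum_n\gamma_n^2\beta_n\le2\sum_n\beta_n$.

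## 3 Spectra on Semisimple Groups

We first see how far one gets without any cancellation between different representations.

**Theorem 4.** *Let $G$ be semisimple and let $a$ be admissible with $E(a)+T(a)<\infty$. Then there is a real, continuous function $h$ with mean zero and spectrum $a$ such that*

$$\sum_\pi|h_\pi(x)|\le C\big(E(a)^{1/2}+T(a)\big),\qquad x\in G .$$

*On $\mathrm{SO}(3)$ this is best possible. Every $h\in L^2(\mathrm{SO}(3))$ with spectrum $a$ satisfies*

$$\Big\|\sum_{\ell\ge1}|h_\ell|\Big\|_\infty\ge c\big(E(a)^{1/2}+T(a)\big).$$

*Proof.* By homogeneity we may assume $E(a)^{1/2}+T(a)=1$. We choose the factors $\gamma_n$ of Lemma 3 such that $E(b)+T(b)\le2$. In each block we collect the weights with $0<c_\nu<1$ one after another, and start a new set whenever the sum of the $c_\nu$ has reached one. This produces $g_n\le1+\sum_{\nu\in B_n}c_\nu$ sets, each with $\sum_{\nu\in\Gamma}c_\nu\le2$. Since $c_\nu/d_\nu=(d_\nu b_\nu)^{1/2}$, we have

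$$\sum_ng_n/d_n\le\sum_n1/d_n+CT(b)\le C,$$

and Lemma 3 applies with $K=2$.

For the converse, $E(a)^{1/2}=\|\sum_{\ell\ge1} h_\ell\|\le\|\sum_{\ell\ge1}|h_\ell|\|_\infty$. Furthermore, $h_\ell$ lifts to a spherical harmonic of degree $2\ell$ on $\mathrm{SU}(2)=\mathbb S^3$. For these Sogge [12] proved $\|h_\ell\|_4\le C\ell^{1/4}\|h_\ell\|_2$. Hölder's inequality gives

$$\|h_\ell\|_1\ge\|h_\ell\|_2^3\,\|h_\ell\|_4^{-2}\ge c\,\ell^{-1/2}\|h_\ell\|_2\ge c\big((2\ell+1)a_\ell\big)^{1/2},$$

and hence $\int\sum_{\ell\ge1}|h_\ell|\,\mathrm dx\ge cT(a)$. $\square$

For most groups the term $T(a)$ is superfluous.

**Theorem 5.** *Let $G$ be a compact, connected Lie group.*

1. *Let $G$ be semisimple without a simple factor of rank one. Then every admissible $a$ with $E(a)<\infty$ is the spectrum of a real, continuous function $h$ with mean zero and*
$$\sum_\pi|h_\pi(x)|\le C\,E(a)^{1/2},\qquad x\in G.$$
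*In particular, every admissible $a$ with $E(a)\le c$ is the spectrum of a continuous density $f$ with $\frac12\le f\le\frac32$.*

2. *For every other $G$ there is an admissible $a$ with $E(a)<\infty$ such that $\sum_\pi|h_\pi|$ is unbounded for every real $h$ with spectrum $a$.*

3. *If $G$ is not semisimple, then $a$ can be chosen such that no positive multiple of it is the spectrum of a density.*

*Proof.* In the first case every vertex of the Dynkin diagram lies on an edge. In (3) the simple root $\alpha_i$ contributes the factor $\nu_i+1$. For an edge $\{i,j\}$ the coroot $\alpha_i^\vee+\alpha_j^\vee$ contributes

$$\tfrac12(\nu_i+\nu_j+2)\ge\sqrt{(\nu_i+1)(\nu_j+1)} .$$

All other factors are at least one. Hence, $d_\nu\ge\prod_i(\nu_i+1)^{3/2}$ and $\sum_\pi1/d_\pi<\infty$. The Cauchy–Schwarz inequality gives $T(a)\le CE(a)^{1/2}$, and the claim follows from Theorem 4 with $f=1+h$.

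If $G$ is not semisimple, it has a character $\xi$ of infinite order, and we repeat the proof of Sidon's theorem. A density whose spectrum is supported on the characters $\xi^{\pm3^k}$, $k\ge1$, with values $a_k$, has the form

$$f=1+2\sum_k a_k^{1/2}\operatorname{Re}\big(\eta_k\xi^{3^k}\big),\qquad|\eta_k|=1.$$

Integration against a Riesz product yields

$$0\le\int f\prod_{k\le m}\Big(1-\operatorname{Re}\big(\eta_k\xi^{3^k}\big)\Big)\mathrm dx=1-\sum_{k\le m}a_k^{1/2}.\tag{6}$$

Thus $a_k=k^{-2}$ proves the third claim, and with it the second claim for these groups.

If $G$ is semisimple with a factor of rank one, it has $\mathrm{SO}(3)$ as a quotient. We support $a$ on the representations of this quotient and put $a_\ell=\ell^{-3}\log^{-2}(\ell+1)$. Then $E(a)<\infty$ and $T(a)=\infty$, and the second part of Theorem 4 applies. $\square$

## 4 Spectra on the Rotation Group

By Theorem 4 we cannot get rid of $T(a)$ on $\mathrm{SO}(3)$ unless different degrees cancel. The universal cover is $\mathrm{SU}(2)$, so that $r=1$ and $d_\nu=\nu+1$, and the degree $\ell$ corresponds to $\nu=2\ell$. We give two ways to split a set of integers into flat sets.

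### 4.1 Flat Sets from Discrepancy

We use the following theorem of Spencer [13]. Given $R$ real linear forms in $g\le R$ variables with coefficients in $[-1,1]$, there is a vector of signs at which all forms have modulus at most $C\sqrt{g\log(2R/g)}$, with an absolute constant $C$.

**Lemma 6.** *Let $\Lambda$ be a nonempty subset of an interval of $H$ integers, let $\sigma=\#\Lambda/H$, and suppose that $c_\nu^2\le8/m$ on $\Lambda$ for some $m\ge1$. Then $\Lambda$ is a disjoint union of at most*

$$1+4\,\frac{\#\Lambda}m\log\frac2\sigma$$

*sets that are $K_0$-flat, where $K_0$ is an absolute constant.*

*Proof.* Let $s=\log(2/\sigma)$ and $g=\lfloor m/s\rfloor$. If $g=0$, we use singletons. Otherwise $m/(2s)\le g\le m/s$. We cut the interval into $\lceil H/H'\rceil$ pieces of length at most $H'=\lceil g/\sigma\rceil$. In each piece we cut $\Lambda$ into sets of $g$ elements and at most one smaller set. The number of sets is at most

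$$\frac{\#\Lambda}g+\frac H{H'}+1\le\frac{2\#\Lambda}g+1\le\frac{4s\,\#\Lambda}m+1 .$$

For one of these sets $\Gamma$, the sum $\sum_{\nu\in\Gamma}\varepsilon_\nu c_\nu\zeta^\nu$ is a power of $\zeta$ times a polynomial of degree less than $H'$. By Bernstein's inequality its maximum on the unit circle is at most twice its maximum on the roots of unity of order $8H'$. We apply Spencer's theorem to the $16H'$ real and imaginary parts of these values, adding zero coefficients if $\#\Gamma<g$. Since $H'\le2g/\sigma$, suitable signs give a maximum of at most

$$Cm^{-1/2}\sqrt{g\log(64/\sigma)}\le C\sqrt{6gs/m}\le C\sqrt6. \qquad\square$$

### 4.2 Flat Sets from Cubes

The logarithm in Lemma 6 can be avoided if $m$ is small compared with $\log H$.

**Lemma 7.** *Let $\Lambda$ be a subset of an interval of $H$ integers, and suppose that $c_\nu^2\le8/m$ on $\Lambda$, where $m=2^k$, $k\in\mathbb N_0$. Let $\sigma\in(0,1]$ satisfy $(\sigma/4)^mH\ge m^2$. Then $\Lambda$ is a disjoint union of at most $\#\Lambda/m+m\sigma H$ sets that are $7$-flat.*

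*Proof.* First we recall Szemerédi's argument that every subset $S_0$ of the interval with $\#S_0\ge\sigma H$ contains a *cube*

$$\nu_0+\{\eta_1t_1+\dots+\eta_kt_k\mid\eta\in\{0,1\}^k\}$$

of $m$ distinct elements. Suppose that $i<k$, and that we have found $t_1,\dots,t_i$ with distinct subset sums such that the set $S_i$ of base points of the corresponding cubes in $S_0$ satisfies

$$\#S_i\ge4(\sigma/4)^{2^i}H .$$

Then $\#S_i\ge4m^2\ge2(3^i+1)$. At most $3^i/2$ positive integers are differences of subset sums of $t_1,\dots,t_i$. Hence, at least $\frac12\#S_i(\#S_i-1-3^i)\ge\frac14(\#S_i)^2$ pairs in $S_i$ have a positive difference that is not among them. One such difference $t_{i+1}<H$ occurs at least $(\#S_i)^2/(4H)$ times. The set $S_{i+1}=S_i\cap(S_i-t_{i+1})$ continues the induction, and $S_k\ne\emptyset$.

On a cube we run the Rudin–Shapiro recursion

$$P_0=Q_0=1,\qquad P_{i}=P_{i-1}+\zeta^{t_i}Q_{i-1},\qquad Q_i=P_{i-1}-\zeta^{t_i}Q_{i-1}.$$

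The polynomial $\zeta^{\nu_0}P_k$ has coefficients $\varepsilon_\nu=\pm1$ on the cube and no others. Since $|P_k|^2+|Q_k|^2=2m$ on the unit circle, it is bounded there by $\sqrt{2m}$.

Now we split $\Lambda$ into $m$ parts, on each of which $c_\nu\in[0,3]$ varies by at most $3/m$. For a cube $\Gamma$ within one part we replace all $c_\nu$ by their maximum and obtain

$$\Big|\sum_{\nu\in\Gamma}\varepsilon_\nu c_\nu\zeta^\nu\Big|\le\sqrt{8/m}\,\sqrt{2m}+m\cdot\frac3m=7 .$$

From each part we remove cubes until fewer than $\sigma H$ elements remain, and we take these as singletons. $\square$

### 4.3 Prescribing the Spectrum

**Theorem 8.** *Let $a_\ell\ge0$, $\ell\ge1$. Put $w(\ell)=1$ if the sequence is nonincreasing, and $w(\ell)=\log\log\log(\ell+100)$ otherwise. Suppose that*

$$E_w(a)=\sum_{\ell\ge1}(2\ell+1)^2w(\ell)\,a_\ell<\infty .$$

*Then there is a real, continuous function $h$ on $\mathrm{SO}(3)$ with mean zero and spectrum $a$ such that $\|h\|_\infty^2\le CE_w(a)$. In particular, if $E_w(a)\le c$, then $a$ is the spectrum of a continuous density $f$ with $\frac12\le f\le\frac32$.*

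*Proof.* We may assume $E_w(a)=1$. We choose the factors $\gamma_n$ of Lemma 3 such that $E_w(b)\le2$, with the same weight $w$. Since $w$ is bounded below, $E(b)\le C$. It remains to find flat sets, with an absolute constant $K$, such that $\sum_ng_n/d_n\le C$.

Let $n=2^j-1$. The block $B_n$ is an interval of $H=2^j=d_n$ integers, on which $H\le d_\nu<2H$. For $j\le3$ we use singletons, so let $j\ge4$. We put

$$E_j=\sum_{\nu\in B_n}d_\nu^2b_\nu,\qquad y_\nu=H^3b_\nu,$$

so that $y_\nu\le c_\nu^2\le8y_\nu$. It suffices to cover the weights with $0<y_\nu\le1$. Those with $y_\nu\le1/(2H^2)$ satisfy $c_\nu\le2/H$ and form a single $2$-flat set. The others fall into the $2j+1$ classes

$$\Lambda_m=\Big\{\nu\in B_n\ \Big|\ \frac1{2m}<y_\nu\le\frac1m\Big\},\qquad m=1,2,4,\dots,H^2,$$

of which we ignore the empty ones. On $\Lambda_m$ we have $c_\nu^2\le8/m$, and

$$\sum_m\frac{\#\Lambda_m}m\le2\sum_{\nu\in B_n}y_\nu\le2HE_j .\tag{7}$$

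If $a$ is nonincreasing, each $\Lambda_m$ consists of consecutive even integers, because $\gamma_n$ is constant on the block. Lemma 6, applied in the smallest interval containing $\Lambda_m$, has $\sigma\ge\frac12$. By (7) we obtain $g_n/d_n\le(2j+2)2^{-j}+CE_j$, and the sum over $j$ is bounded.

In the general case let $m_j=j/(5\log_2j)$. For $m\le m_j$ we apply Lemma 7 with $\sigma=j^{-3}$. Its hypothesis holds, since

$$m\log_2(4j^3)+2\log_2m\le5m\log_2j\le j .$$

By (7) these classes need at most $2HE_j+2Hj^{-2}$ flat sets altogether.

For $m>m_j$ we apply Lemma 6 in $B_n$, with $\sigma_m=\#\Lambda_m/H$. For every $\sigma\in(0,1]$ we have

$$\sigma\log\frac2\sigma\le C\big(\sigma\log\log j+(\log j)^{-3}\big).$$

This is clear for $\sigma\ge(\log j)^{-4}$, and for smaller $\sigma$ it follows from $\sigma\log(2/\sigma)\le C\sigma^{3/4}$. Using (7) and $\sum_{m>m_j}1/m\le2/m_j$, we find that these classes need at most

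$$2j+1+4H\sum_{m>m_j}\frac{\sigma_m}m\log\frac2{\sigma_m}\le2j+1+CH\Big(E_j\log\log j+\frac1{j\log^2j}\Big)$$

flat sets. Altogether,

$$\frac{g_n}{d_n}\le C\Big(E_j\log\log j+\frac1{j\log^2j}\Big).$$

For $2\ell\in B_n$ we have $j\le2\log(\ell+100)$, and hence $\log\log j\le Cw(\ell)$. The sum over $j$ is therefore at most $C(E_w(b)+1)\le C$. $\square$

The weight enters only through the classes with $m>m_j$ and $\sigma_m\ge(\log j)^{-4}$. We have been able neither to remove it nor to show that it is needed.

## 5 Optimal Kernels

We call a kernel *optimal for $f$ and $N$* if it is the kernel (1).

### 5.1 A Converse to the Formula for the Optimal Kernel

On Euclidean spaces, Cline [2] characterized the admissible kernels, i.e., those that cannot be improved uniformly, by the condition that their Fourier transform lies between zero and one. We ask for more, namely for a single density for which the given kernel is the best of all.

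**Theorem 9.** *If a kernel $\psi$ on a compact, connected Lie group $G$ is optimal for some density $f\in L^2(G)$ and some $N$, then*

$$0\le\hat\psi(\pi)<1\ \text{ for all }\pi,\qquad\sum_\pi d_\pi^2\,\hat\psi(\pi)<\infty .\tag{8}$$

*Conversely, let $\psi$ satisfy (8), and assume one of the following.*

1. *$G$ is semisimple without a factor of rank one, and $w=1$.*
2. *$G=\mathrm{SO}(3)$, the coefficients $\hat\psi(\ell)$ are nonincreasing, and $w=1$.*
3. *$G=\mathrm{SO}(3)$, $w(\ell)=\log\log\log(\ell+100)$, and $\sum_\ell(2\ell+1)^2w(\ell)\hat\psi(\ell)<\infty$.*

*Then the sum*

$$V=\sum_\pi d_\pi^2\,w(\pi)\frac{\hat\psi(\pi)}{1-\hat\psi(\pi)}$$

*is finite, and for every sample size $N\ge CV$ there is a continuous density $\frac12\le f\le\frac32$ for which $\psi$ is optimal. If $G$ is not semisimple, (8) is not sufficient.*

*Proof.* The conditions (8) follow from (1), $a_\pi<1$ and $\hat\psi(\pi)\le Na_\pi$. They imply $\sup_\pi\hat\psi(\pi)<1$, so that $V<\infty$ in all three cases. By (1), $\psi$ is optimal for $f$ and $N$ if and only if $f$ has the spectrum

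$$a_\pi=\frac{\hat\psi(\pi)}{N-(N-1)\hat\psi(\pi)}\le\frac1N\,\frac{\hat\psi(\pi)}{1-\hat\psi(\pi)} .$$

This family is admissible because $\psi$ is real, and it is nonincreasing if $\hat\psi$ is. Its weighted energy is at most $V/N$, and Theorem 5 or Theorem 8 provides $f$.

If $G$ is not semisimple, we put $\hat\psi(\xi^{\pm3^k})=1/(2k^2)$ and all other nontrivial coefficients equal to zero. The required spectrum satisfies $a_k\ge1/(2Nk^2)$, which contradicts (6) for every $N$. $\square$

### 5.2 The Classical Kernels

The Jackson type, de la Vallée Poussin and Abel Poisson kernels of [6, Section 4] have nonincreasing coefficients and satisfy (8). For any fixed value of its parameter, each of them is therefore exactly optimal for some density at every sufficiently large sample size. This includes the Abel Poisson kernel, in spite of its inferior convergence rate. The Dirichlet kernel of degree $L\ge1$ is never optimal.

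For the kernel of [6, Theorem 12] one density serves for all sample sizes. Let $s>\frac12$, $S>0$ and $q_\ell=(2\ell+1)^2\ell^s(\ell+1)^s$. This kernel has the coefficients

$$\hat\psi(\ell)=\frac{NS^2}{NS^2+q_\ell},$$

and was obtained by minimizing an upper bound of the MISE in terms of $S^2=\sup_\ell q_\ell a_\ell(f)$. The decreasing sequence $a_\ell=S^2/(S^2+q_\ell)$ satisfies $\sup_\ell q_\ell a_\ell=S^2$, and inserting it into (1) gives exactly these coefficients. If $S^2\sum_{\ell\ge1}\ell^{-s}(\ell+1)^{-s}\le c$, then by Theorem 8 it is the spectrum of a density. For this density the kernel minimizes the true MISE for every $N$.

### 5.3 Bandlimited Densities

Let $f$ be a density on $\mathrm{SO}(3)$ with $f_\ell=0$ for $\ell>L$, and let $\psi_{\mathrm{opt}}$ be its optimal kernel. Omitting the term $\ell=0$, which does not contribute to the MISE, the bound of [6, Theorem 7] reads

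$$\mathrm{MISE}(f^*_{\psi_{\mathrm{opt}}})\le\frac1{(1+\sqrt N)^2}\sum_{\ell=1}^L(2\ell+1)^2 .\tag{9}$$

**Theorem 10.** *For every $L\ge1$ there is an integer $N_0(L)$ such that equality holds in (9) for some density of bandwidth $L$ if and only if $N\ge N_0(L)$. It satisfies*

$$\pi^{-4}(L+1)^6\le N_0(L)\le C(L+1)^6 .$$

*Proof.* We have the identity

$$\frac1{(1+\sqrt N)^2}-\frac{a(1-a)}{1+(N-1)a}=\frac{\big(1-(1+\sqrt N)a\big)^2}{(1+\sqrt N)^2\big(1+(N-1)a\big)} .$$

By (1), equality in (9) therefore means that $a_\ell(f)=a:=1/(1+\sqrt N)$ for $\ell=1,\dots,L$. If this is possible for some $N$, then it is possible for all larger $N$, since we may replace $f$ by $1+\theta(f-1)$ with $0<\theta<1$.

The sequence $(a,\dots,a,0,0,\dots)$ is nonincreasing and has energy at most $C(L+1)^3/\sqrt N$. Theorem 8 thus gives the upper bound.

For the lower bound let $M=L+1$. Differentiating

$$\sum_{\ell=0}^L\cos(2\ell+1)\vartheta=\frac{\sin 2M\vartheta}{2\sin\vartheta}$$

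at $\vartheta=\pi/M$, and using $\chi_\ell=\sin((2\ell+1)\vartheta)/\sin\vartheta$ for a rotation with angle $2\vartheta$, we obtain at this angle

$$\sum_{\ell=0}^L(2\ell+1)\chi_\ell=-\frac M{\sin^2(\pi/M)}\le-\frac{M^3}{\pi^2}.$$

The last statement of Lemma 1 now yields $1-a-aM^3/\pi^2\ge0$. Since $1-a=a\sqrt N$, this is $\sqrt N\ge M^3/\pi^2$. $\square$

## References

[1] J. Bourgain. Applications of the spaces of homogeneous polynomials to some problems on the ball algebra. *Proc. Amer. Math. Soc.*, 93:277–283, 1985.

[2] D. B. H. Cline. Admissible kernel estimators of a multivariate density. *Ann. Statist.*, 16:1421–1427, 1988.

[3] K. de Leeuw, J.-P. Kahane, and Y. Katznelson. Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris Sér. A*, 285:1001–1003, 1977.

[4] A. Figà-Talamanca and D. Rider. A theorem of Littlewood and lacunary series for compact groups. *Pacific J. Math.*, 16:505–514, 1966.

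[5] X. Han. Spherical harmonics and point configurations on the sphere. arXiv:2209.03403.

[6] R. Hielscher. Kernel density estimation on the rotation group. Preprint 2010-7, Fakultät für Mathematik, TU Chemnitz, 2010.

[7] M. B. Marcus and G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press, Princeton, 1981.

[8] F. L. Nazarov. The Bang solution of the coefficient problem. *St. Petersburg Math. J.*, 9:407–419, 1998.

[9] W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10:855–859, 1959.

[10] J. Ryll and P. Wojtaszczyk. On homogeneous polynomials on a complex ball. *Trans. Amer. Math. Soc.*, 276:107–116, 1983.

[11] B. Shiffman. Uniformly bounded orthonormal sections of positive line bundles on complex manifolds. arXiv:1404.1508, 2014.

[12] C. D. Sogge. Oscillatory integrals and spherical harmonics. *Duke Math. J.*, 53:43–65, 1986.

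[13] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289:679–706, 1985.

[14] E. Szemerédi. On sets of integers containing no four elements in arithmetic progression. *Acta Math. Acad. Sci. Hungar.*, 20:89–104, 1969.

[15] V. S. Varadarajan. *Lie Groups, Lie Algebras, and Their Representations*. Springer, New York, 1984.

[16] G. S. Watson and M. R. Leadbetter. On the estimation of the probability density, I. *Ann. Math. Statist.*, 34:480–491, 1963.

[17] A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge University Press, Cambridge, 2nd edition, 1959.
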